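# SHARP BOUNDS ON TREATMENT EFFECT DISTRIBUTIONS FOR CUMULATIVE MARKOV OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many A/B test metrics are totals over sessions. Makarov bounds on the fraction of users harmed use only these totals, and they say little when the effect is small relative to their spread. We determine what the sessions add in an irreducible, aperiodic, finite-state Markov model, under the untestable assumption that the current state screens off the past of both potential trajectories. As the horizon grows, the identified set for the standardized treatment effect distribution converges to a set described by two variances, each the value of a linear program. If the larger variance is positive, the sharp bounds on the c.d.f. converge to explicit two-piece normal distributions. We then prove a zero–one law for treatments that intervene in a fraction $\varepsilon$ of sessions and have a positive first-order effect. For nondegenerate models and horizons $\varepsilon^{-1}\ll T\ll\varepsilon^{-2}$, the Makarov interval tends to $[0,1]$. The sharp upper bound on the fraction harmed tends to $1$ if two copies of the control chain can avoid each other forever while their totals diffuse apart, and to $0$ otherwise. We also give finite-sample confidence intervals that need no margin assumption.

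## 1 INTRODUCTION

A positive average effect in an A/B test does not show that few users are harmed. The fraction harmed depends on the joint law of the two potential outcomes, of which an experiment reveals only the marginals. The usual response is to report the Makarov bounds (Makarov, 1982; Fan & Park, 2010).

Anonymous (2026) develop inference for these bounds without a margin assumption and apply it to three platform experiments. In one of them, with about ten million observations and a positive average effect, the upper bound on the fraction harmed is $0.99$. Better estimation cannot narrow an identified set. That paper leaves time-varying treatments and outcomes as future work.

Time offers a different source of information. Engagement accumulates session by session, and platforms record every session. A coupling that attains a Makarov bound may match an early session in one world to events that have not yet happened in the other. Sequential causal models exclude such couplings. We ask how much this exclusion is worth.

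The answer has a closed form. Under Assumption 3.1, a finite-state Markov model for the two worlds, couplings can vary the variance per session of the treatment effect only between two values $\underline\sigma^2\le\overline\sigma^2$. If the long-run average effect is zero and $\overline\sigma>0$, the sharp interval for the fraction harmed tends to

$$\Big[\frac{\underline\sigma}{\underline\sigma+\overline\sigma},\ \frac{\overline\sigma}{\underline\sigma+\overline\sigma}\Big].$$

This can be informative even when the two totals have the same limiting distribution.

The gain is largest for small product changes. Suppose a change alters only a fraction $\varepsilon$ of sessions and helps on average. Makarov bounds need a horizon of order $\varepsilon^{-2}$ to show that few users are harmed. The sharp bounds need either order $\varepsilon^{-1}$ or order $\varepsilon^{-2}$, and a property of the control dynamics alone decides which.

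**Our contributions**, all under Assumption 3.1, are: (i) closed-form approximations to the sharp bounds with a uniform error bound, and the limit of the whole identified set (Theorems 4.1 and 4.2); (ii) a zero–one law for rarely triggered treatments (Theorem 4.4); and (iii) finite-sample confidence intervals (Corollary 4.6).

## 2 RELATED WORK

**Distributions of treatment effects.** Fan & Park (2010) derive covariate-adjusted Makarov bounds. Ji et al. (2023), Fava (2024), Semenova (2025) and Anonymous (2026) study inference on them. Firpo & Ridder (2019) show that the pointwise bounds do not describe the identified set for the entire distribution. These works treat the outcome as a single draw.

**Sequential counterfactuals.** Oberst & Sontag (2019) study structural models for Markov decision processes. Haugh & Singal (2023) and Lally et al. (2025) bound counterfactual probabilities in such models, and Alvarez & Ferrando (2026) bound mean outcomes of dynamic regimes. Our couplings are bicausal in the sense of Backhoff et al. (2017), and the recursion in Sec. 3.2 is the usual one for that problem. Stationary couplings of Markov chains were optimized by O'Connor et al. (2022), and through linear programs by Calo et al. (2024).

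**Limit theorems with uncertain variance.** The two-piece normal formula and the switching rule that attains it are known for controlled diffusions and the $G$-normal distribution (McNamara, 1983; Peng & Zhou, 2020). Discrete-time limit theorems include Peng (2019), Dolinsky et al. (2012) and Chen et al. (2023), and our proofs follow their general strategy. Deschatre (2016) studies the difference of two dynamically coupled Brownian motions. In our problem the available variances depend on a pair of states that the coupling itself steers, and changing regime can take order $1/\varepsilon$ sessions. Theorem 4.1 controls this delay. The condition in Theorem 4.4 is a simultaneous-move version of the avoidance couplings of Angel et al. (2013). To our knowledge, neither the long-horizon identified set nor the zero–one law has been obtained before.

## 3 PROBLEM SETUP

### 3.1 SETTING

**Data.** A user is randomized to an arm $A\in\{0,1\}$ and followed for $T$ sessions. Under arm $a$, session $t$ produces a state and a reward, $Z_t(a)=(S_t(a),R_t(a))$, in a finite set $\mathcal Z=\mathcal S\times\mathcal R$ with $\mathcal R\subset\mathbb R$. An arm may be a dynamic rule that chooses actions from the state. Both worlds start from the same state $S_0$, and we observe $A$ and the trajectory under $A$. We condition throughout on $S_0$ and on baseline covariates. Population bounds are averages of the conditional ones.

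**Target estimand.** Let $Y(a)=\sum_{t\le T}R_t(a)$ and $\Delta=Y(1)-Y(0)$. The target is $\rho(\delta)=\mathbb P(\Delta\le\delta)$. For integer rewards, $\rho(-1)$ is the fraction harmed.

**Notation.** We write $z=(u,r)$ and $z'=(u',r')$ for treated and control draws, and $x=(s,s')$ for a pair of states. The *diagonal* is $\{s=s'\}$. The history of both worlds up to time $t$ is $\mathcal F_t$. Total variation distance is $\mathrm{TV}$, the standard normal c.d.f. is $\Phi$, and $\operatorname{span}h=\max h-\min h$.

**Assumption 3.1.** There are kernels $P_0,P_1$ from $\mathcal S$ to $\mathcal Z$ and a known $\varepsilon\in(0,1]$ such that:

(i) *Markov property across worlds:* $\mathbb P(Z_{t+1}(a)=z\mid\mathcal F_t)=P_a(z\mid S_t(a))$ for both arms.

(ii) *Trigger rate:* $\mathbb P(Z_{t+1}(1)\ne Z_{t+1}(0)\mid\mathcal F_t)\le\varepsilon$ whenever $S_t(1)=S_t(0)$.

(iii) *Regularity:* both state chains are irreducible and aperiodic, and either $\varepsilon=1$ or $\max_s\mathrm{TV}(P_1(\cdot|s),P_0(\cdot|s))<\varepsilon$.

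Condition (i) holds if $Z_{t+1}(a)=f_t(a,S_t(a),U_{t+1})$ with shocks $U_t$ that are independent over time. It leaves the dependence between worlds within a session free. Condition (ii) is empty when $\varepsilon=1$. A smaller $\varepsilon$ expresses, for example, that two ranking algorithms return the same page in most sessions. "Sharp" always means sharp under Assumption 3.1.

### 3.2 BACKGROUND ON BOUNDS AT A FIXED HORIZON

**Makarov bounds.** If $F_a$ is the c.d.f. of $Y(a)$, the bounds based on totals are

$$\rho_M^-(\delta)=\sup_y\{F_1(y)-F_0((y-\delta)^-)\},\qquad \rho_M^+(\delta)=1+\inf_y\{F_1(y)-F_0(y-\delta)\}.$$

**Sharp bounds.** Let $\Gamma(x)$ be the polytope of couplings $\gamma$ of $P_1(\cdot|s)$ and $P_0(\cdot|s')$, restricted by $\gamma(z\ne z')\le\varepsilon$ when $s=s'$. A joint law satisfies (i) and (ii) exactly when each step is drawn from a history-dependent element of $\Gamma(x)$. We call such laws *admissible*. They form a convex set and all give the same observed distribution. Auxiliary randomization preserves admissibility because $\Gamma(x)$ is convex.

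The identified set for $\rho(\delta)$ is therefore an interval $[\rho^-(\delta),\rho^+(\delta)]$. Backward induction gives $\rho^+(\delta)=V_0((S_0,S_0),0)$, where

$$V_T(x,b)=\mathbf 1\{b\le\delta\},\qquad V_t(x,b)=\max_{\gamma\in\Gamma(x)}\sum_{z,z'}\gamma(z,z')\,V_{t+1}\big((u,u'),\,b+r-r'\big).\tag{1}$$

Minimizing instead gives $\rho^-(\delta)$.

## 4 SHARP BOUNDS AT LONG HORIZONS

Sec. 4.1 defines the two variances, and Sec. 4.2 shows that they determine the identified set. Sec. 4.3 treats rarely triggered treatments. Sec. 4.4 accounts for sampling error.

### 4.1 TWO EXTREME VARIANCES

Let $\mu_a$ be the stationary mean reward in arm $a$, and let $\mu=\mu_1-\mu_0$. The Poisson equation provides a function $g_a$ with $g_a(S_0)=0$ such that

$$\xi_a(s;u,r)=r-\mu_a+g_a(u)-g_a(s)$$

has mean zero under $P_a(\cdot|s)$ for every $s$. The stationary mean of $\xi_a^2$ is $\nu_a^2=\lim\operatorname{Var}(Y(a))/T$. Define the cost

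$$c(x,\gamma)=\sum_{z,z'}\gamma(z,z')\,\{\xi_1(s;z)-\xi_0(s';z')\}^2.$$

A *stationary coupling* is a choice of $\gamma_x\in\Gamma(x)$ for each $x$, together with a stationary law $\omega$ of the resulting chain on $\mathcal S^2$. Set

$$\overline\sigma^2=\max\sum_x\omega(x)c(x,\gamma_x),\qquad \underline\sigma^2=\min\sum_x\omega(x)c(x,\gamma_x),\tag{2}$$

over stationary couplings. Both are linear programs in the variables $\omega(x)\gamma_x(z,z')$.

Two constants enter the error bound. The first is $B=\sum_a(\max|\xi_a|+\operatorname{span}g_a)$. For the second, define the *reference coupling*. Off the diagonal it draws the two worlds independently. On the diagonal it does so with probability $\vartheta$ and otherwise uses a maximal coupling. Here $\vartheta=1$ if $\varepsilon=1$, and $\vartheta=\varepsilon-\max_s\mathrm{TV}(P_1(\cdot|s),P_0(\cdot|s))$ otherwise. This coupling is admissible, and it is irreducible on $\mathcal S^2$ by (iii). Let $D$ be its largest expected hitting time from one pair to another.

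### 4.2 THE IDENTIFIED SET

For $\ell\in[0,1]$, define the two-piece normal c.d.f.

$$G_\ell(y)=\begin{cases}\dfrac{2}{1+\ell}\,\Phi(y),&y\le0,\\[2mm] 1-\dfrac{2\ell}{1+\ell}\,\Phi(-y/\ell),&y>0,\end{cases}$$

with $G_0(y)=1$ for $y>0$.

**Theorem 4.1** (Closed-form bounds). *Suppose Assumption 3.1 holds and $\overline\sigma>0$. Let*

$$\ell=\frac{\underline\sigma}{\overline\sigma},\qquad y=\frac{\delta-T\mu}{\overline\sigma\sqrt T},\qquad \kappa=\frac{B^2(1+D)}{\overline\sigma^2T}.$$

*There is a universal constant $C$ such that, for all $T$ and $\delta$,*

$$\big|\rho^+(\delta)-G_\ell(y)\big|+\big|\rho^-(\delta)-\{1-G_\ell(-y)\}\big|\le C\kappa^{1/11}.$$

*Proof.* See Appendix A. $\square$

A coupling that nearly attains the upper bound uses the largest variance while the accumulated noise is above a threshold, and the smallest variance otherwise. The error bound allows $\underline\sigma=0$, and it allows the kernels to change with $T$.

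The same two numbers describe every distribution that the data allow.

**Theorem 4.2** (The whole identified set). *Fix a model satisfying Assumption 3.1. Let $\mathcal K_T$ be the set of laws of $(\Delta-T\mu)/\sqrt T$ over admissible couplings. Let $\mathcal K$ be the set of laws of $\int_0^1\sigma_t\,dW_t$, where $W$ is a Brownian motion in some filtration and $\sigma_t\in[\underline\sigma,\overline\sigma]$ is predictable. Then $\mathcal K_T\to\mathcal K$ in the Hausdorff distance induced by the Prokhorov metric.*

*Proof.* See Appendix A. $\square$

Part of the gain survives when the state is not recorded.

**Corollary 4.3** (Unobserved state). *Fix a model satisfying Assumption 3.1 for a possibly unobserved state, with $\nu_0+\nu_1>0$. Let*

$$\ell_*=\frac{|\nu_1-\nu_0|}{\nu_1+\nu_0},\qquad y_*=\frac{\delta-T\mu}{(\nu_1+\nu_0)\sqrt T}.$$

*Then, uniformly in $\delta$ as $T\to\infty$,*

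$$1-G_{\ell_*}(-y_*)-o(1)\le\rho(\delta)\le G_{\ell_*}(y_*)+o(1).$$

*If $\nu_0$ and $\nu_1$ are positive and unequal, then at $\delta=T\mu$ the limiting interval lies strictly inside the limiting Makarov interval.*

*Proof.* See Appendix A. $\square$

These outer bounds use only the long-run means and variances of the totals.

### 4.3 A ZERO–ONE LAW FOR RARELY TRIGGERED TREATMENTS

Suppose the treatment replaces the control transition by a kernel $Q$ with probability $\varepsilon$ in each session:

$$P_1=(1-\varepsilon)P_0+\varepsilon Q.\tag{3}$$

Then $\mu=\varepsilon\mu'+O(\varepsilon^2)$ for a constant $\mu'$. One intervention can separate the two worlds, and what matters is whether they must meet again.

Call $P_0$ **evasive** if it has a stationary coupling with itself that gives no mass to the diagonal and has positive cost. Two control copies can then stay apart forever while their totals diffuse apart. This can be checked by a linear program: $P_0$ is evasive exactly when the maximum in (2) is positive for $P_1=P_0$ and $\varepsilon=0$.

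**Theorem 4.4** (Zero–one law). *Fix $P_0$ and $Q$. Assume that the control state chain is irreducible and aperiodic, that $\nu_0>0$, that $\max_s\mathrm{TV}(Q(\cdot|s),P_0(\cdot|s))<1$, and that $\mu'>0$. Impose (3) and Assumption 3.1 with the same $\varepsilon$. Fix $\delta$, and let $\varepsilon\to0$ and $\varepsilon T\to\infty$.*

*(a) If $P_0$ is not evasive, then $\rho^+(\delta)=O(1/(\varepsilon T))$.*

*(b) If $P_0$ is evasive and $\varepsilon^2T\to0$, then $\rho^-(\delta)\to0$ and $\rho^+(\delta)\to1$.*

*(c) In either case, $\rho_M^-(\delta)\to0$ and $\rho_M^+(\delta)\to1$ if $\varepsilon^2T\to0$, while $\rho_M^+(\delta)\to0$ if $\varepsilon^2T\to\infty$.*

*Proof.* See Appendix A. $\square$

Table 1: Limit of the upper bound on the fraction harmed, in the setting of Theorem 4.4.

| Horizon | Makarov | Sharp, evasive | Sharp, not evasive |
|---|---|---|---|
| $\varepsilon^{-1}\ll T\ll\varepsilon^{-2}$ | 1 | 1 | 0 |
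| $T\gg\varepsilon^{-2}$ | 0 | 0 | 0 |

**Corollary 4.5** (A threshold at one half). *Let the control state chain be irreducible and aperiodic. If some state is entered with probability above $1/2$ from every state, then $P_0$ is not evasive. If every state-to-state probability is below $1/2$ and $\nu_0>0$, then $P_0$ is evasive.*

*Proof.* See Appendix A. $\square$

The first case describes zero-inflated activity, where users usually return to a dormant state. Anonymous (2026) point to zero inflation as an obstacle to inference. Here it helps identification, because it forces the two worlds to meet.

### 4.4 CONFIDENCE INTERVALS

Suppose we observe $n$ independent users and their states. Let $N_a(s)$ count the transitions out of $s$ in arm $a$, let $\hat P_a$ be the empirical kernel, and set

$$e_a(s)=\sqrt{\frac{\log(4nT|\mathcal S||\mathcal Z|/\alpha)}{2N_a(s)}}.$$

Let $\hat\Gamma(x)$ contain the laws on $\mathcal Z^2$ that meet the trigger constraint and whose marginals are coordinatewise within $e_1(s)$ of $\hat P_1(\cdot|s)$ and within $e_0(s')$ of $\hat P_0(\cdot|s')$. Running (1) with $\hat\Gamma$ gives $\hat\rho^\pm$. If some $\hat\Gamma(x)$ is empty, report $[0,1]$.

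**Corollary 4.6** (Finite-sample inference). *Under Assumption 3.1, with probability at least $1-\alpha$ and simultaneously for all $\delta$,*

$$0\le\hat\rho^+(\delta)-\rho^+(\delta)\le C_{\mathcal Z}Te,\qquad 0\le\rho^-(\delta)-\hat\rho^-(\delta)\le C_{\mathcal Z}Te,$$

*where $e=\max_{a,s}e_a(s)$ and $C_{\mathcal Z}$ depends only on $|\mathcal Z|$.*

*Proof.* See Appendix A. $\square$

When every $N_a(s)$ is of order $nT$, the excess width is $O(\sqrt{T\log(nT/\alpha)/n})$. The optimizers in (1) need not be unique.

## 5 EXAMPLES

Both examples have a single state. The numbers evaluate the limiting formulas and are not finite-horizon values.

**Totals with the same limit.** Let the control reward be $\pm1$ with equal probability. Let the treated reward be $\pm2$ with probability $1/8$ each, and $0$ otherwise. Both rewards have mean $0$ and variance $1$, so the Makarov interval for the fraction harmed tends to $[0,1]$. Their covariance ranges over $[-1/2,1/2]$. With $\varepsilon=1$ this gives $\underline\sigma^2=1$ and $\overline\sigma^2=3$, so the sharp interval tends to approximately $[0.37,0.63]$.

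**Clicks.** Let the click probability rise from $0.100$ to $0.102$, with $T=5000$. Then $\underline\sigma^2=0.002-\mu^2$ and $\overline\sigma^2=\min(\varepsilon,0.202)-\mu^2$. The normal approximation to the Makarov upper bound at $\delta=0$ is $0.81$. The formula in Theorem 4.1 gives $0.68$ for $\varepsilon=1$ and $0.11$ for $\varepsilon=0.01$.

## 6 DISCUSSION

Under Assumption 3.1, the long-horizon identified set depends only on a mean and two variances. For rarely triggered treatments, the control dynamics decide whether session data shorten the horizon needed to rule out widespread harm.

**Limitations and future work.** Conditions (i) and (ii) concern both worlds and cannot be verified from the experiment. Persistent unrecorded user types can violate (i). A narrower structural model may give tighter bounds than ours. The state space is finite, and the exponent $1/11$ is not optimized, so finite-sample work should use (1). We have not applied the results to platform data.

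**Broader impact.** A safety claim based on these bounds is only as credible as the chosen state and trigger rate. Both should be reported, along with the Makarov bounds.

## A PROOFS

### A.1 TWO LEMMAS

Write $\gamma h=\sum\gamma(z,z')h(u,u')$ for a function $h$ on $\mathcal S^2$. Define

$$d_t=\xi_1(S_{t-1}(1);Z_t(1))-\xi_0(S_{t-1}(0);Z_t(0)),\qquad M_t=\sum_{j\le t}d_j.$$

Under any admissible law, $M$ is a martingale with $|d_t|\le B$. The $g_a$ terms telescope, so

$$|\Delta-T\mu-M_T|\le B.\tag{4}$$

**Lemma A.1.** *Let $H=B^2D$. There are functions $\overline h,\underline h$ of span at most $H$ such that, for every $x$,*

$$\max_{\gamma\in\Gamma(x)}\{c(x,\gamma)+\gamma\overline h\}=\overline\sigma^2+\overline h(x),\qquad \min_{\gamma\in\Gamma(x)}\{c(x,\gamma)+\gamma\underline h\}=\underline\sigma^2+\underline h(x).\tag{5}$$

*Consequently, under every admissible law and for all $t\le t'$,*

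$$(t'-t)\underline\sigma^2-H\le\mathbb E[(M_{t'}-M_t)^2\mid\mathcal F_t]\le(t'-t)\overline\sigma^2+H.\tag{6}$$

*If maximizers in (5) are used from $t$ to $t'$, this conditional variance is within $H$ of $(t'-t)\overline\sigma^2$. If minimizers are used, it is within $H$ of $(t'-t)\underline\sigma^2$.*

*Proof.* We use the standard vanishing-discount argument. Let $J_\beta$ be the largest expected $\beta$-discounted cost. It satisfies $J_\beta(x)=\max_\gamma\{c(x,\gamma)+\beta\gamma J_\beta\}$ and $0\le(1-\beta)J_\beta\le B^2$. Following the reference coupling from $x$ until the hitting time $\tau$ of $x'$ gives

$$J_\beta(x)\ge\mathbb E[\beta^\tau]J_\beta(x')\ge J_\beta(x')-(1-\beta)\mathbb E[\tau]J_\beta(x')\ge J_\beta(x')-H.$$

Fix $x_0$. Along a subsequence $\beta\uparrow1$, we therefore have $J_\beta-J_\beta(x_0)\to\overline h$ and $(1-\beta)J_\beta(x_0)\to v$. The limits solve the first equation in (5) with $v$ in place of $\overline\sigma^2$. Averaging that equation shows that every stationary coupling has cost at most $v$, with equality for the maximizers. Hence $v=\overline\sigma^2$.

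Replacing $c$ by $B^2-c$ gives the second equation. Summing (5) along a trajectory gives the remaining claims. $\square$

**Lemma A.2.** *Let $M$ be any martingale with $M_0=0$ and increments bounded by $B$. Suppose it satisfies (6) for some $H\ge0$ and $0\le\underline\sigma\le\overline\sigma\le B$, with $\overline\sigma>0$. Put $\ell=\underline\sigma/\overline\sigma$ and $\kappa=(H+B^2)/(\overline\sigma^2T)$, and fix $y\in\mathbb R$.*

*(i) $\mathbb P(M_T\le y\overline\sigma\sqrt T)\le G_\ell(y)+C\kappa^{1/11}$.*

*(ii) There are a partition of time into blocks and a level $\zeta$, depending only on $(y,\kappa,T)$, with the following property. Suppose each block has conditional variance within $H$ of its length times $\overline\sigma^2$ when $M$ starts the block above $\zeta\overline\sigma\sqrt T$, and within $H$ of its length times $\underline\sigma^2$ otherwise. Then $\mathbb P(M_T\le y\overline\sigma\sqrt T)\ge G_\ell(y)-C\kappa^{1/11}$.*

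*Proof.* All constants are universal. Let $\eta=(2\kappa)^{1/10}$. We may assume $\eta\le1/2$, since otherwise both claims are trivial. Put $m=\lceil\eta^{-8}\rceil$, so that $\kappa\le\eta^2/m$.

**Step 1: Blocks.** Set $t_k=\lfloor kT/m\rfloor$, $W_k=M_{t_k}/(\overline\sigma\sqrt T)$ and $X_k=W_k-W_{k-1}$. Let $v_k=\mathbb E[X_k^2\mid\mathcal F_{t_{k-1}}]$. Block lengths are within $1$ of $T/m$, so (6) gives

$$(\ell^2-\eta^2)/m\le v_k\le(1+\eta^2)/m.\tag{7}$$

Under the hypothesis of (ii), $v_k$ is within $\eta^2/m$ of $1/m$ if $W_{k-1}>\zeta$, and within $\eta^2/m$ of $\ell^2/m$ otherwise.

Let $V=(t_k-t_{k-1})\overline\sigma^2+H$. This bounds the conditional variance remaining at any time in block $k$. Burkholder's inequality, applied conditionally on $\mathcal F_{t_{k-1}}$ with sums over the block, gives

$$\mathbb E\Big(\sum d_j\Big)^4\le C\,\mathbb E\Big[\sum d_j^4+2\sum_jd_j^2\sum_{j'>j}d_{j'}^2\Big]\le C(B^2V+2V^2).$$

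After normalization this is at most $C/m^2$. Thus $\mathbb E[|X_k|^3\mid\mathcal F_{t_{k-1}}]\le Cm^{-3/2}$.

**Step 2: A smooth comparison function.** Let $\lambda=\max(\ell,\eta)$ and $G=G_\lambda$. The density $G'(q)$ equals $\frac2{1+\lambda}\Phi'(q)$ for $q\le0$ and $\frac2{1+\lambda}\Phi'(q/\lambda)$ for $q>0$. Direct differentiation gives

$$-qG'(q)=\max_{v\in[\lambda^2,1]}vG''(q),$$

with maximizer $1$ for $q<0$ and $\lambda^2$ for $q\ge0$. It also gives

$$|G''|\le C/\eta,\qquad \operatorname{Lip}(G'')\le C/\eta^2,\qquad |qG'(q)|+|q^2G''(q)|\le C.$$

For a level $\zeta$ chosen below, put $w(\tau,b)=G((\zeta-b)/\sqrt\tau)$. Then

$$w_\tau=\tfrac12\max_{v\in[\lambda^2,1]}v\,w_{bb},\qquad |w_{bb}|\le\frac C{\eta\tau},\qquad \operatorname{Lip}_b(w_{bb})\le\frac C{\eta^2\tau^{3/2}},\qquad |w_{\tau\tau}|\le\frac C{\tau^2}.$$

**Step 3: Telescoping.** Let $\tau_k=\eta^2+1-k/m$. Let $v_k^*=1$ if $W_{k-1}>\zeta$, and $v_k^*=\lambda^2$ otherwise. Taylor expansion in $b$ and in $\tau$ gives

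$$\mathbb E[w(\tau_k,W_k)\mid\mathcal F_{t_{k-1}}]-w(\tau_{k-1},W_{k-1})=\tfrac12\Big(v_k-\frac{v_k^*}m\Big)w_{bb}(\tau_k,W_{k-1})+E_k,$$

where $|E_k|\le Cm^{-3/2}\eta^{-2}\tau_k^{-3/2}+Cm^{-2}\tau_k^{-2}$.

By (7) and $\lambda^2-\ell^2\le\eta^2$, the first term on the right is at most $C\eta/(m\tau_k)$. Under the hypothesis of (ii), its absolute value has the same bound. Comparison with integrals gives

$$\sum_k\frac\eta{m\tau_k}\le C\eta\log\frac1\eta,\qquad \sum_k|E_k|\le Cm^{-1/2}\eta^{-3}+Cm^{-1}\eta^{-2}\le C\eta.$$

Hence $\mathbb E\,w(\eta^2,W_m)-w(1+\eta^2,0)\le C\eta\log(1/\eta)$. In case (ii) the same bound holds in absolute value.

**Step 4: Removing the smoothing.** Let $K=\sqrt{2\log(1/\eta)}$, so that $G(-K)\le\eta$ and $1-G(K)\le\eta$.

For (i), take $\zeta=y+K\eta$. Then $\mathbf 1\{b\le y\}\le w(\eta^2,b)+\eta$. For (ii), take $\zeta=y-K\eta$. Then $\mathbf 1\{b\le y\}\ge w(\eta^2,b)-\eta$.

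The function $G_\ell(y)$ is uniformly Lipschitz in $(\ell,y)$, and $|qG'(q)|\le C$. So $w(1+\eta^2,0)=G_\ell(y)+O(K\eta)$ in both cases. Finally, $\eta\log(1/\eta)\le C\kappa^{1/11}$. $\square$

When $\underline\sigma=\overline\sigma$, part (i) applied to $M$ and $-M$ shows that $M_T/(\overline\sigma\sqrt T)$ is within $C\kappa^{1/11}$ of the standard normal law in Kolmogorov distance. We call this the *normal case*.

### A.2 PROOF OF THEOREM 4.1

By Lemma A.1, every admissible law satisfies the hypotheses of Lemma A.2 with $H=B^2D$. Part (i) bounds $\mathbb P(M_T\le y\overline\sigma\sqrt T)$ from above.

For the matching lower bound, use the maximizers in (5) on blocks that start above $\zeta\overline\sigma\sqrt T$, and the minimizers on the other blocks. This law is admissible and satisfies the hypothesis of part (ii).

By (4), passing from $M_T$ to $\Delta-T\mu$ shifts $y$ by at most $B/(\overline\sigma\sqrt T)\le\sqrt\kappa$. Since $G_\ell$ is Lipschitz, the claim for $\rho^+$ follows. For $\rho^-$, write $\mathbb P(\Delta\le\delta)=1-\mathbb P(-\Delta<-\delta)$ and apply the same argument to $-M$. A further shift of $\sqrt\kappa$ handles the strict inequality. $\square$

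### A.3 PROOF OF THEOREM 4.2

By (4), it suffices to study $M_T/\sqrt T$.

**Step 1: Every limit lies in $\mathcal K$.** Take any sequence of admissible laws. Burkholder's inequality gives $\mathbb E(M_{t'}-M_t)^4\le CB^4(t'-t)^2$. So the linearly interpolated processes $t\mapsto M_{Tt}/\sqrt T$ are tight in $C[0,1]$, and their squares are uniformly integrable.

Any limit $N$ is a continuous martingale. By (6), $N_t^2-\overline\sigma^2t$ is a supermartingale and $N_t^2-\underline\sigma^2t$ is a submartingale. Thus $\overline\sigma^2t-\langle N\rangle_t$ and $\langle N\rangle_t-\underline\sigma^2t$ are continuous submartingales of finite variation, and so are nondecreasing.

It follows that $d\langle N\rangle_t=\sigma_t^2dt$ with $\sigma_t\in[\underline\sigma,\overline\sigma]$. The representation theorem for continuous martingales gives $N=\int\sigma\,dW$ on an extended space. By tightness, the largest distance from an element of $\mathcal K_T$ to $\mathcal K$ tends to zero.

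**Step 2: Every element of $\mathcal K$ is a limit.** By $L^2$ approximation, we may assume that $\sigma$ takes finitely many values and is constant on each of $J$ equal intervals, with value $\sigma_j$ known at the start of interval $j$. The integral is then $J^{-1/2}\sum_j\sigma_jN_j$. Each $N_j$ is standard normal and independent of $\sigma_j$ and of the earlier variables.

Divide the sessions into $J$ nearly equal blocks. Before block $j$, draw $\sigma_j$ from its conditional law given the previously constructed $(\sigma_i,N_i)_{i<j}$. Choose $\theta\in[0,1]$ with $\theta\overline\sigma^2+(1-\theta)\underline\sigma^2=\sigma_j^2$. Use the maximizers in (5) for a fraction $\theta$ of the block and the minimizers for the rest.

The normal case of Lemma A.2 applies to each stretch whose variance parameter is positive. A stretch whose parameter is zero has second moment at most $H$. So the block sum, divided by $\sqrt T$, converges in law to $\mathcal N(0,\sigma_j^2/J)$. The convergence is uniform over the finitely many starting pairs and values of $\sigma_j$.

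Define $N_j$ as the randomized normal quantile transform of the block sum. It is exactly standard normal given the past, and the scaled block sum differs from $\sigma_jN_j/\sqrt J$ by $o_{\mathbb P}(1)$. This admissible law has the required limit. Since $\mathcal K$ is tight, it is totally bounded, so the approximation is uniform over $\mathcal K$. $\square$

### A.4 PROOF OF COROLLARY 4.3

The two marginals of a stationary $\omega$ are the stationary laws of the two state chains. The triangle inequality in $L^2$ therefore gives

$$|\nu_1-\nu_0|\le\underline\sigma\le\overline\sigma\le\nu_1+\nu_0\le B.$$

So (6) also holds with the outer pair of values. Lemma A.2(i), applied to $M$ and $-M$, and (4) give the stated bounds.

Let $k=\min_a\nu_a/\max_a\nu_a\in(0,1)$. At $\delta=T\mu$ these bounds tend to $(1-k)/2$ and $(1+k)/2$. By the central limit theorem for Markov chains, the Makarov bounds tend to $p$ and $1-p$, where $p=\max_{q\ge0}\{\Phi(q)-\Phi(kq)\}$. Concavity of $\Phi$ on $[0,\infty)$ gives

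$$\Phi(q)-\Phi(kq)\le(1-k)\{\Phi(q)-\tfrac12\}<(1-k)/2.$$

The maximum is attained, so $p<(1-k)/2$. $\square$

### A.5 PROOF OF THEOREM 4.4

Constants may now depend on $P_0$, $Q$ and $\delta$, but not on $\varepsilon$ or $T$. The pair $(\mu_1,g_1)$ solves a linear system that is nonsingular at $\varepsilon=0$. Hence $\mu=\varepsilon\mu'+O(\varepsilon^2)$, $\xi_1=\xi_0+O(\varepsilon)$ and $B=O(1)$. Write $\Gamma^0$ and $c^0$ for the coupling sets and cost when $P_1=P_0$ and $\varepsilon=0$.

**Part (a).** Under $\Gamma^0$ the diagonal is absorbing and has zero cost. A stationary coupling therefore splits into a diagonal part and an off-diagonal part, with no flow between them. Since $P_0$ is not evasive, the maximum in (2) for $\Gamma^0$ is zero. Linear programming duality gives a function $h$ with

$$c^0(x,\gamma)+\gamma h-h(x)\le0\qquad\text{for all }x\text{ and }\gamma\in\Gamma^0(x).$$

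Every $\gamma\in\Gamma(x)$ is within $\varepsilon$ in total variation of an element of $\Gamma^0(x)$. Off the diagonal, replace the treated draw by a maximally coupled draw from $P_0(\cdot|s)$. On the diagonal, replace it by the control draw. It follows that

$$c(x,\gamma)+\gamma h-h(x)\le C\varepsilon\qquad\text{for all }x\text{ and }\gamma\in\Gamma(x).$$

Summing gives $\mathbb EM_T^2\le C(\varepsilon T+1)$ under every admissible law. By (4) and Chebyshev's inequality, once $\varepsilon T$ is large,

$$\rho^+(\delta)\le\frac{C(\varepsilon T+1)}{(T\mu-\delta-B)^2}=O\Big(\frac1{\varepsilon T}\Big).$$

**Part (b).** We bound $D$, $\underline\sigma$ and $\overline\sigma$, and then apply Theorem 4.1.

**Step 1: $D=O(1/\varepsilon)$.** Two independent control chains can move from any pair $x$ to any pair $x'$ along a path of bounded length. If this path meets the diagonal, replace the part between its first and last visits by a path along the diagonal. The new path leaves the diagonal at most once.

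Under the reference coupling, $\vartheta$ is a positive constant times $\varepsilon$, and $P_1\ge(1-\varepsilon)P_0$. So the step that leaves the diagonal has probability at least a constant times $\varepsilon$. Every other step has probability bounded below. Thus $D=O(1/\varepsilon)$. The same paths show that the expected time to reach the diagonal is $O(1)$.

**Step 2: $\underline\sigma^2=O(\varepsilon)$.** The reference coupling leaves the diagonal with probability at most $\varepsilon$ per step and returns in expected time $O(1)$. Its stationary off-diagonal mass is therefore $O(\varepsilon)$. On the diagonal its cost is at most $\varepsilon B^2+\max|\xi_1-\xi_0|^2=O(\varepsilon)$.

**Step 3: $\overline\sigma^2$ is bounded below.** Let $(\omega^*,\gamma^*)$ witness that $P_0$ is evasive, with cost $v>0$. For $x=(s,s')$ in the support of $\omega^*$,

$$(1-\varepsilon)\gamma_x^*+\varepsilon\,Q(\cdot|s)\otimes P_0(\cdot|s')\in\Gamma(x).$$

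Start at a pair $x^*$ in that support. Use this mixture until its second component is first selected, and then use the reference coupling until the chain is at $x^*$. By Step 1, this cycle has expected length $O(1/\varepsilon)$.

Consider the expected sum of $d_t^2$ before the second component is selected. By stationarity, its average over $x^*\sim\omega^*$ equals

$$\sum_{t\ge0}(1-\varepsilon)^{t+1}\{v+O(\varepsilon)\}.$$

For small $\varepsilon$, some $x^*$ therefore gives at least $v/(2\varepsilon)$.

Now sum the first equation of (5) over the cycle, using optional stopping. The terms in $\overline h$ cancel because the cycle ends where it starts. We obtain $v/(2\varepsilon)\le\overline\sigma^2\cdot O(1/\varepsilon)$, so $\overline\sigma^2$ is bounded away from zero.

**Step 4: Conclusion.** In Theorem 4.1 we now have

$$\kappa=O\big(1/(\varepsilon T)\big)\to0,\qquad \ell=O(\sqrt\varepsilon)\to0,\qquad y=O(T^{-1/2}+\varepsilon\sqrt T)\to0.$$

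Since $G_\ell(y)$ is jointly continuous and $G_0(0)=1$, part (b) follows.

**Part (c).** Consider the martingale $\sum_t\xi_a(S_{t-1}(a);Z_t(a))$ of a single arm. The Poisson equation for its conditional variance shows that it satisfies (6) with $\underline\sigma=\overline\sigma=\nu_a$ and $H=O(1)$. Also $\nu_1\to\nu_0>0$. By the normal case of Lemma A.2, $(Y(a)-T\mu_a)/(\nu_0\sqrt T)$ converges to the standard normal law in Kolmogorov distance.

If $\varepsilon^2T\to0$, then $\mu\sqrt T\to0$. So $F_1(y)-F_0(y-\delta)\to0$ uniformly in $y$, and the same holds with left limits. The Makarov interval tends to $[0,1]$.

If $\varepsilon^2T\to\infty$, then $\mu\sqrt T\to\infty$. Taking $y=T(\mu_0+\mu_1)/2$ gives $F_1(y)\to0$ and $F_0(y-\delta)\to1$. Hence $\rho_M^+(\delta)\to0$. $\square$

### A.6 PROOF OF COROLLARY 4.5

In the first case, any coupling sends both copies to the distinguished state with positive probability. No stationary coupling can avoid the diagonal.

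For the second case we use a consequence of Hall's theorem. Two measures $p,q$ on $\mathcal S$ of equal mass $w$ have a coupling with no mass on the diagonal whenever $p(u)+q(u)\le w$ for all $u$.

Fix $s\ne s'$. The next-state laws from $s$ and $s'$ satisfy this inequality strictly. We can therefore first assign a small multiple of $P_0(\cdot|s)\otimes P_0(\cdot|s')$, restricted to $\{u\ne u'\}$, and then couple the remaining mass with $u\ne u'$. The result avoids the diagonal and charges every possible pair $(z,z')$ with $u\ne u'$. Take a stationary law $\omega$ of this off-diagonal chain.

Suppose its cost is zero, and let $\omega(s,s')>0$. Then $\xi_0(s;z)=\xi_0(s';z')$ for all possible $z,z'$ with $u\ne u'$. At least three states can follow $s'$, so any two possible values of $z$ share a partner $z'$. Thus $\xi_0(s;\cdot)$ is constant on its support, and it is zero because it has mean zero.

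The first marginal of $\omega$ charges every $s$. Hence $\nu_0=0$, a contradiction. $\square$

### A.7 PROOF OF COROLLARY 4.6

List the transitions out of $s$ in arm $a$ user by user, in time order. By the Markov property, they form an initial segment of an i.i.d. sequence with law $P_a(\cdot|s)$. Apply Hoeffding's inequality with a union bound over $a$, $s$, $z$ and the at most $nT$ possible segment lengths. With probability at least $1-\alpha$,

$$|\hat P_a(z|s)-P_a(z|s)|\le e_a(s)\qquad\text{for all }a,s,z.$$

On this event $\Gamma(x)\subseteq\hat\Gamma(x)$, which gives coverage for all $\delta$.

Hoffman's (1952) bound states that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, where the constant depends only on the constraint matrix. Each element of $\hat\Gamma(x)$ violates the constraints of $\Gamma(x)$ by at most $2e$. It is therefore within $C_{\mathcal Z}e$ of $\Gamma(x)$ in total variation.

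The values in (1) lie in $[0,1]$, so each of the $T$ steps adds an error of at most $C_{\mathcal Z}e$. $\square$
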